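\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\classP}{\mathsf{P}}
\newcommand{\VPCKR}{\mathit{VPCKR}}
\newcommand{\VPNash}{\mathit{VPNash}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\coNEXP}{\mathrm{coNEXP}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\PiTwo}{\mathrm{\Pi}^{\classP}_2}
\newcommand{\SigmaTwo}{\mathrm{\Sigma}^{\classP}_2}
\newcommand{\True}{\mathit{true}}
\newcommand{\bs}{\bm{s}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bsigma}{\bm{\sigma}}

\title{Short Proofs for Positional Verification with Common Knowledge of Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Verification with Common Knowledge of Rationality}
\institute{}

\begin{document}
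\maketitle

\begin{abstract}
Rational verification asks whether a specification holds whenever the players of a game behave rationally.
Nakanishi, Takata and Seki studied this question for graph games under common knowledge of rationality (CKR).
For positional strategies and Muller objectives given by Boolean formulas, they showed that it is $\SigmaTwo$-hard and in $\coNEXP^{\NP}$.
In this paper, we give a short, self-contained proof of their theorem.
The lower bound comes from making one player indifferent and letting the other choose a strategy that wins as often as possible.
The upper bound comes from a deletion algorithm that runs in deterministic exponential time.
In the same setting, we also show that the problem is $\EXP$-complete, and that it is $\PiTwo$-complete when the size of epistemic models is bounded by a fixed polynomial.
\keywords{graph game \and epistemic model \and rational verification}
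\end{abstract}

\section{Introduction}

A graph game describes a system whose components pursue separate objectives.
Such a system may violate its specification on some executions and still be satisfactory, because self-interested components would never produce those executions.
\emph{Rational verification} therefore checks the specification only against rational behavior.
The usual notion of rationality is Nash equilibrium (NE), in which every player responds optimally to the actual strategies of the others.

Nakanishi, Takata and Seki~\cite{NTS24} proposed to use \emph{common knowledge of rationality} (CKR) instead.
Here a player may be uncertain about the others, and she is only required to avoid strategies that are weakly dominated given what she knows.
Their main theorem concerns positional strategies and Muller objectives given by Boolean formulas, which is our setting throughout.
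It states that the resulting problem $\VPCKR_\Pos$ is $\SigmaTwo$-hard and belongs to $\coNEXP^{\NP}$.

In this paper, we give a simpler proof of this theorem.
For the lower bound, take a formula $\exists y\,\forall x\,\psi$.
One player chooses $x$ and wins whatever happens.
The other chooses $y$ and wants $\psi$ to hold, and $\psi$ is also the specification.
If some $y$ works for every $x$, a rational second player never loses.
Otherwise she may know nothing about $x$, choose a $y$ that works for as many $x$ as possible, and lose without being irrational.
For the upper bound, we compute all profiles compatible with CKR by deleting the others one at a time.
Both halves rest on a single lemma, whose proof takes a few lines.

\subsection*{Related work}

Equilibrium-based synthesis was introduced in~\cite{FKL10}, and its complexity for $\omega$-regular objectives and unrestricted strategies was analyzed in~\cite{CFGR16}.
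The closest work is~\cite{NTS24}, which contains the only earlier proof of the main theorem that we know.
Its lower bound uses a zero-sum game and distinguishes three cases according to who has a winning strategy.
When nobody has one, it relies on the assertion, not proved there in detail, that a losing profile survives the \emph{iterated deletion of inferior profiles} (IDIP).
Its upper bound guesses a set of profiles and checks it with an $\NP$ oracle.
Both parts invoke the characterization of CKR by IDIP~\cite[Proposition~9.4]{Bo15}.
Our lower bound needs neither the zero-sum analysis nor any deletion procedure, and our upper bound needs neither guessing nor an oracle.

Several of our ingredients are known.
Characterizations of CKR by deleting profiles go back to Stalnaker~\cite{St94}; see also~\cite{Bo15,BT18,HS20}.
Lemma~\ref{lem:stable} is the fixed-point form of the one in~\cite{Bo15}, and our algorithm is IDIP; we prove what we need directly.
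The arena in all our reductions is taken from~\cite{NTS24}, and in effect it implements a Boolean game~\cite{BLLZ06}.
The instance with an indifferent player also appears in~\cite{NTS24}, where it shows that verification under NE is $\PiTwo$-hard.
Our observation is that, under CKR, the same instance expresses the opposite order of quantifiers.
Finally, our $\EXP$-hardness proof is in the spirit of the reductions from monotone circuits to iterated elimination of strategies in explicitly given games~\cite{Pa16}.

\subsection*{Outline}

Sections~\ref{sec:game} and~\ref{sec:model} give the definitions and the lemma.
Section~\ref{sec:vp} proves the bounds in Table~\ref{tab:complexity}, where $\VPNash_\Pos$ is verification under NE and $\VPCKR_{\classP,\Pos}$ is verification under CKR with models of size bounded by a fixed polynomial.
The main theorem is Theorem~\ref{th:main}, which depends only on Lemma~\ref{lem:stable}.
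Theorem~\ref{th:small} covers the other positional results of~\cite{NTS24}, and Theorem~\ref{th:exp} shows that our upper bound is tight.
Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\caption{Complexity for positional strategies and Muller objectives given by formulas}
\label{tab:complexity}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $\VPCKR_\Pos$ & $\VPCKR_{\classP,\Pos}$ & $\VPNash_\Pos$\\
\hline
\cite{NTS24} & $\SigmaTwo$-hard, in $\coNEXP^{\NP}$ & $\coNP$-hard, in $\PiTwo$ & $\PiTwo$-complete\\
\hline
This paper & $\EXP$-complete & $\PiTwo$-complete & $\PiTwo$-complete\\
\hline
\end{tabular}
\end{table}

\section{Graph Game}\label{sec:game}

This section fixes the notation for games and describes the arena used in the reductions.

\paragraph{Game arena and strategy}
An \emph{arena} $G=(P,V,(V_p)_{p\in P},v_0,\Delta)$ consists of a finite set $P$ of players and a finite directed graph $(V,\Delta)$ with an initial vertex $v_0$.
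The sets $V_p$ partition $V$, and every vertex has a successor.
A \emph{positional strategy} of $p$ selects a successor for each vertex in $V_p$.
We write $\Pos_p$ for the set of these strategies and $\Pos=\prod_{p\in P}\Pos_p$ for the set of \emph{profiles}.
The \emph{outcome} $\out(\bs)$ of a profile $\bs=(s_p)_{p\in P}$ is the infinite path from $v_0$ along the selected edges.
Replacing $s_p$ by $t\in\Pos_p$ gives the profile $\bs[p\mapsto t]$.

\paragraph{Objective}
A \emph{Muller objective} is given by a Boolean formula over $V$.
A profile $\bs$ \emph{satisfies} it if the formula holds when exactly the vertices that occur infinitely often in $\out(\bs)$ are set to true; otherwise $\bs$ \emph{violates} it.
This can be tested in polynomial time: follow the selected edges until a vertex repeats, and evaluate the formula on the cycle found.
An \emph{objective profile} $\balpha=(O_p)_{p\in P}$ gives each player a Muller objective.
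Player $p$ \emph{wins} at $\bs$ if $\bs$ satisfies $O_p$, and \emph{loses} otherwise.

\paragraph{Nash equilibrium}
We say that a strategy $t\in\Pos_p$
\begin{itemize}
\item \emph{helps} $p$ at $\bs$ if $p$ loses at $\bs$ and wins at $\bs[p\mapsto t]$, and
\item \emph{hurts} $p$ at $\bs$ if $p$ wins at $\bs$ and loses at $\bs[p\mapsto t]$.
\end{itemize}
A profile is an NE if no strategy helps any player at it.
The set of these profiles is denoted by $\NE$.

\paragraph{Assignment arena}
Suppose that Boolean variables $z_1,\dots,z_r$ are divided between two players $A$ and $E$.
Following~\cite{NTS24}, create three vertices $d_i,z_i,\overline{z_i}$ for each variable and give them to its owner.
Add edges from $d_i$ to $z_i$ and $\overline{z_i}$, and from these two vertices to $d_{i+1}$, where $d_{r+1}=d_1$ is the initial vertex.
A positional strategy is then just an assignment to the player's variables, and the outcome visits $z_i$ infinitely often exactly when $z_i$ is assigned true.
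Hence a profile satisfies a formula over $z_1,\dots,z_r$ as a Muller objective if and only if it does so as an assignment.
To describe a reduction, it is therefore enough to say who owns which variables and to give the formulas.

\section{Epistemic Model}\label{sec:model}

We recall the epistemic notions of~\cite{NTS24} and then restate them in terms of sets of profiles.
Fix $G$ and $\balpha$.

\paragraph{Epistemic model and rationality}
\begin{definition}
An \emph{epistemic model} $(W,(R_p)_{p\in P},\bsigma)$ consists of a finite set $W$ of worlds, equivalence relations $R_p$ on $W$, and a map $\bsigma:W\to\Pos$ whose $p$-th component $\sigma_p$ is constant on each class $R_p(w)$.
Player $p$ is \emph{rational} in $w$ if every $t\in\Pos_p$ that helps $p$ at $\bsigma(u)$ for some $u\in R_p(w)$ also hurts $p$ at $\bsigma(u')$ for some $u'\in R_p(w)$.
\end{definition}

\paragraph{Common knowledge of rationality}
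Let $R^+$ be the transitive closure of $\bigcup_{p\in P}R_p$.
CKR \emph{holds} in $w$ if all players are rational in all worlds of $R^+(w)$.
Let $T$ be the set of profiles $\bsigma(w)$, taken over all models and all worlds $w$ in which CKR holds.

The set $T_\classP$ is defined in the same way from \emph{small} models, whose size is at most a polynomial in the size of $G$.
The polynomial is fixed in advance, as the upper bound in~\cite{NTS24} also requires, and is large enough to admit models with one world.
CKR holds in such a model exactly when its profile is an NE, since a strategy cannot both help and hurt at one profile.
Thus
\begin{equation}\label{eq:chain}
\NE\subseteq T_\classP\subseteq T.
\end{equation}

\paragraph{Characterization by stable sets}
\begin{definition}
Let $X\subseteq\Pos$.
A profile $\bs$ is \emph{justified by} $X$ if, for every player $p$, every strategy that helps $p$ at $\bs$ hurts $p$ at some $\bs'\in X$ with $s'_p=s_p$.
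The set $X$ is \emph{stable} if it justifies all its members.
\end{definition}

\begin{lemma}\label{lem:stable}
A profile belongs to $T$ if and only if it belongs to a stable set.
\end{lemma}
\begin{proof}
($\Longrightarrow$)
Suppose that CKR holds in $w$, and let $X=\bsigma(R^+(w))$, which contains $\bsigma(w)$.
If $t$ helps $p$ at $\bsigma(u)$ with $u\in R^+(w)$, then by rationality in $u$ it hurts $p$ at $\bsigma(u')$ for some $u'\in R_p(u)\subseteq R^+(w)$.
Since $\sigma_p(u')=\sigma_p(u)$, the set $X$ is stable.

($\Longleftarrow$)
Given a stable set $X$, take $W=X$, let $\bsigma$ be the identity, and let $R_p$ relate the profiles with the same $p$-th component.
Stability says that every player is rational in every world, so CKR holds everywhere.
\qed
\end{proof}

\begin{example}
Let $A$ own $x$ and $E$ own $y$, with $O_A=\True$ and $O_E=(x\leftrightarrow y)$.
Player $E$ wins at every NE.
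However, the set of the two profiles $(x,y)=(0,0)$ and $(1,0)$ is stable, because switching to $y=1$ helps $E$ at the second and hurts her at the first.
So she can lose under CKR.
\end{example}

\section{Verification Problems with Common Knowledge of Rationality}\label{sec:vp}

\begin{problem}
An instance $\langle G,\balpha,O\rangle$ consists of an arena, an objective profile and a further Muller objective $O$, called the \emph{specification}.
The problems $\VPNash_\Pos$, $\VPCKR_{\classP,\Pos}$ and $\VPCKR_\Pos$ ask whether $O$ is satisfied by every profile in $\NE$, in $T_\classP$ and in $T$, respectively.
\end{problem}

Below, $x$ and $y$ are tuples of variables and $\psi(x,y)$ is a Boolean formula.
Recall that deciding $\exists y\,\forall x\,\psi$ is $\SigmaTwo$-complete and deciding $\forall x\,\exists y\,\psi$ is $\PiTwo$-complete~\cite{St76}.
We begin with the first two problems, for which one reduction suffices.

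\begin{theorem}\label{th:small}
$\VPNash_\Pos$ and $\VPCKR_{\classP,\Pos}$ are $\PiTwo$-complete.
\end{theorem}
\begin{proof}
\emph{Lower bound.}
Given $\forall x\,\exists y\,\psi$, let $A$ own $x$, let $E$ own $y$ and a fresh variable $g$, and put
\[
O_A=\True,\qquad O_E=\psi\wedge g,\qquad O=g.
\]
Suppose that the formula is true, and consider a profile with $g=0$.
Some strategy helps $E$ there, namely $g=1$ with a suitable $y$.
It cannot hurt her at a profile with $g=0$, where she always loses.
By Lemma~\ref{lem:stable}, every profile in $T$ therefore satisfies $O$.
If the formula is false, choose $x$ for which no $y$ satisfies $\psi$.
Any profile with this $x$ and $g=0$ is an NE that violates $O$.
By~(\ref{eq:chain}), the reduction is correct for both problems.

\emph{Upper bound} (as in~\cite{NTS24}).
An instance of $\VPCKR_{\classP,\Pos}$ is negative if and only if there exist a small model and a world $w$ such that $\bsigma(w)$ violates $O$ and, for all $u\in R^+(w)$, $p\in P$ and $t\in\Pos_p$, the rationality condition for $p$ and $t$ holds in $u$.
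The quantified objects have polynomial length, and the conditions can be tested in polynomial time.
For $\VPNash_\Pos$, use only models with one world.
\qed
\end{proof}

We now turn to the main theorem.

\begin{theorem}\label{th:main}
$\VPCKR_\Pos$ is $\SigmaTwo$-hard and belongs to $\EXP$, and hence to $\coNEXP^{\NP}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.}
Given $\exists y\,\forall x\,\psi$, let $A$ own $x$, let $E$ own $y$, and put
\[
O_A=\True,\qquad O_E=O=\psi.
\]
Let $y^*$ be an assignment to $y$ that satisfies $\psi$ for the largest number of assignments to $x$.

If the formula is true, then $y^*$ satisfies $\psi$ for every $x$.
So $y^*$ helps $E$ at every profile that violates $\psi$, and never hurts her.
No such profile lies in a stable set, and by Lemma~\ref{lem:stable} the instance is positive.

If the formula is false, then the set $X$ of all profiles in which $E$ plays $y^*$ contains a profile that violates $\psi$.
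This set is stable.
Indeed, nothing helps $A$, and a strategy that helped $E$ somewhere in $X$ and hurt her nowhere in $X$ would satisfy $\psi$ for more assignments to $x$ than $y^*$ does.
By Lemma~\ref{lem:stable}, the instance is negative.

\emph{Upper bound.}
Start with $X=\Pos$, and as long as $X$ has a member that it does not justify, delete that member.
The final $X$ is stable.
Every stable set $Y$ stays inside $X$ throughout, because while $Y\subseteq X$, the members of $Y$ are justified by $Y$ and thus by $X$.
By Lemma~\ref{lem:stable}, the final $X$ equals $T$, and it remains to test $O$ on its members.
Let $N=|\Pos|\le|V|^{|V|}$.
There are at most $N$ deletions, and each is found by examining at most $|P|N^3$ tuples $(\bs,p,t,\bs')$.
The running time is therefore exponential.
\qed
\end{proof}

This completes the proof of the bounds of~\cite{NTS24}.
The rest of the section is a supplement showing that exponential time is optimal.
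It uses the theorem of Chandra, Kozen and Stockmeyer~\cite{CKS81} that every language in $\EXP$ is accepted by an alternating Turing machine working in polynomial space.

\begin{theorem}\label{th:exp}
$\VPCKR_\Pos$ is $\EXP$-complete, even for two players.
\end{theorem}
\begin{proof}
Only hardness remains to be shown.
Fix an alternating polynomial-space machine and an input, and encode configurations by bit strings of a common polynomial length.
We may assume that every non-halting configuration has two successors, numbered $0$ and $1$.
By adding a new initial state, we may also assume that the initial configuration $u_0$ is existential and is its own successor number $0$.
For a bit $c$, let $\gamma(u,c,v)$ say that one of the following holds:
\begin{itemize}
\item $u$ is existential and $v$ is its successor number $c$;
\item $u$ is universal and $v$ is one of its successors;
\item $u$ is a rejecting halting configuration and $v=u$.
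\end{itemize}
Since a machine step is local, a formula for $\gamma$ can be written in polynomial time.
Call a set $Z$ of strings \emph{closed} if for all $u\in Z$ and $c\in\{0,1\}$ there is $v\in Z$ with $\gamma(u,c,v)$.
Negating the inductive definition of acceptance shows that the configurations from which the machine does not accept form the largest closed set.
So the input is accepted if and only if $u_0$ lies in no closed set.

We construct a game in which $A$ and $E$ have the same strategies.
A \emph{move} is a tuple $(\ell,u,c,v)$ with $\gamma(u,c,v)$, and $v$ is its \emph{target}.
A \emph{test} is any tuple $(\ell,v,c)$.
In both cases, $\ell\in\mathbb{Z}/3\mathbb{Z}$ is the \emph{level}.
The moves of the form $(\ell+1,v,c',v')$ are said to \emph{follow} the move $(\ell,u,c,v)$.
A player wins in exactly two situations:
\begin{enumerate}
\item she plays a move, and her opponent plays a move that follows it;
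\item she plays a test $(\ell,v,c)$, and her opponent plays a move of level $\ell-1$ or a move of the form $(\ell+1,v,1-c,v')$.
\end{enumerate}
Moves and tests are encoded by assignments to the player's variables, and an assignment that encodes neither always loses.
The objectives are then formulas of polynomial size.
Let $O$ be violated only by the profile
\[
\bs^*=\bigl((0,u_0,0,u_0),\,(1,u_0,0,u_0)\bigr).
\]
Call a profile a \emph{link to $v$} if one player, the \emph{follower}, plays a move with target $v$ that follows the move of the other.
At a link, the follower loses and the other player wins.
Note that $\bs^*$ is a link to $u_0$.
By Lemma~\ref{lem:stable}, it suffices to show that $\bs^*$ lies in a stable set if and only if $u_0$ lies in a closed set.

($\Longrightarrow$)
Let $X\ni\bs^*$ be stable, and let $Z$ be the set of all $v$ such that $X$ contains a link to $v$.
Then $u_0\in Z$.
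Take $v\in Z$ and a bit $c$, and choose a link to $v$ in $X$, whose follower $p$ plays a move $b$ of level $\ell$.
The test $(\ell,v,c)$ helps $p$ there, so it hurts her at some $\bs'\in X$ in which she plays $b$.
Because $b$ wins at $\bs'$, the opponent plays a move $(\ell+1,v,c',v')$.
Because the test loses against this move, $c'=c$.
Thus $\gamma(v,c,v')$ holds, and $v'\in Z$ since $\bs'$ is a link to $v'$.
Hence $Z$ is closed.

($\Longleftarrow$)
Let $Z\ni u_0$ be closed, and let $X$ be the set of all links to members of $Z$.
Then $\bs^*\in X$.
At a profile in $X$, a strategy $t$ can help only the follower $p$.
Let her move be $b$, with level $\ell$ and target $v\in Z$.
Since $t$ wins against a move of level $\ell-1$, either it is a test of level $\ell$ or it has level $\ell-2=\ell+1$.
Let $c$ be the bit of $t$.
Closedness provides a move $b'=(\ell+1,v,c,v')$ with $v'\in Z$.
The profile in which $p$ plays $b$ against $b'$ belongs to $X$, and $p$ wins there.
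But $t$ loses against $b'$: in the first case because $b'$ has level $\ell+1$ and the same bit as $t$, and in the second because no strategy wins against a move of its own level.
So $t$ hurts $p$ at that profile, and $X$ is stable.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the bounds of Nakanishi, Takata and Seki for verification under CKR, based on stable sets and a game with an indifferent player.
For positional strategies and Muller objectives given by formulas, we also closed the two gaps in their results: the problem is $\EXP$-complete in general and $\PiTwo$-complete for models of size bounded by a fixed polynomial.
Our reductions use the full expressive power of Boolean formulas, and our algorithm enumerates all positional profiles.
They therefore leave open the exact complexity for B\"uchi or parity objectives and for strategies with memory.

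\end{document}
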